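\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\act}{act}

\title{Explosion of Smooth ReLU ResNets\\ at Fixed Width and Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ResNet of depth $L$ whose weights vary smoothly across layers converges to a neural ODE when its residual branches are scaled by $1/L$. Any larger scaling is expected to make it explode. For nonlinear networks this is an open problem, because it concerns the infinite-time behavior of a random differential equation that has fixed dimension and receives no fresh randomness. We solve it for ReLU ResNets with Gaussian weights. At every sufficiently large fixed width $d$, with probability at least $1-e^{-cd}$, the scaling $L^{-\beta}$ with $0<\beta<1$ makes hidden states and gradients grow like $\exp(\Theta(L^{1-\beta}))$. The result includes weight-tied networks, and the form of the probability bound is optimal. Moreover, the explosion survives arbitrary changes of all the layers up to a universal size in operator norm. This robustness fails both for independent weights and for linear networks. The proof identifies the only direction in which a growing trajectory could stop with the solution of a random matrix game, and uses a second game to show that this direction cannot be reached.
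\end{abstract}

\section{Introduction}

This section recalls the scaling problem for smooth weights, summarizes our results, and places them in the literature.

\subsection{Residual Networks with Smooth Weights}

The hidden states of a residual network \citep{he} with ReLU activation follow the recurrence
\[
h_{k+1}=h_k+\alpha_LV_{k+1}(W_{k+1}h_k)^+,\qquad 0\leqslant k\leqslant L-1,
\]
where $V_k,W_k\in\R^{d\times d}$ and $a^+$ is the coordinatewise positive part of $a$. \citet{marion} showed that the right scaling $\alpha_L=L^{-\beta}$ depends on how the initial weights vary with $k$. For independent weights, they proved that $\beta=1/2$ separates explosion from convergence to the identity. For weights that discretize a smooth process, they proved that $\beta>1$ gives the identity and that $\beta=1$ gives a neural ODE. Their experiments on the ReLU network show explosion for $\beta<1$. Their theory covers this case only for a linear activation, and they leave the nonlinear case open \citep[Section 3.2]{marion}.

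The difficulty is the following. When $\beta<1$, the network follows the equation $\dot H=V(WH)^+$, with almost frozen weights, for a time that tends to infinity. There is no martingale, since each layer nearly repeats the previous one. There is no spectral decomposition, since the equation is nonlinear. Mean-field limits do not apply, since the width is fixed. Finally, the cone $\{h:Wh\leqslant0\}$ has nonempty interior and consists of equilibria. It is small, but a trajectory has unlimited time to find it.

\subsection{Our Contributions}

\textit{Explosion at arbitrary depth.} We prove that, with probability at least $1-e^{-cd}$, the hidden states grow exponentially in $\alpha_Lk$, simultaneously for all depths (Theorem~\ref{thm:main}). The same holds for the gradients (Corollary~\ref{cor:rate}). Thus $\beta=1$ is the critical exponent of the smooth ReLU ResNet. Only continuity of the weight process is required.

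\medskip\noindent\textit{Explosion beyond initialization.} The same bound holds for every network whose layers lie within a universal distance of the initial ones. Hence no training algorithm can remove the explosion while staying in this neighborhood, and the loss has exponentially large curvature throughout it (Corollary~\ref{cor:curv}). By contrast, with independent weights, or with a linear activation, arbitrarily small changes suffice (Proposition~\ref{prop:fragile}). The nonlinearity was suspected of producing cancellations. It turns out to be what makes the explosion robust.

\medskip\noindent\textit{A method for infinite time.} We reduce the long-time problem to the geometry of two nested random matrix games. We analyze them on an event of probability of order $d^{-3/2}$, where they have exact symmetries. Robustness and Gaussian concentration then raise the probability to $1-e^{-cd}$.

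\subsection{Related Work}

Explosion for independent weights is studied by \citet{yang}, \citet{zhang}, \citet{hayou}, and \citet{marion}. For smooth or tied weights at the scaling $1/L$, \citet{implicit} analyze training and \citet{cirone} identify the infinite-width limit. Both works concern a bounded time horizon. \citet{benning} determine the critical limit for long-range dependent weights. They too leave the supercritical case open, and note that the nonlinearity can suppress growth (their Remark 2.13).

The frozen equation is a random recurrent network of the kind introduced by \citet{scs}. For the ReLU activation, dynamical mean-field calculations predict divergence at large gain \citep{kadmon}. Rigorous mean-field theory, going back to \citet{bag}, lets the dimension tend to infinity on a bounded time interval. We know of no earlier proof of divergence for all time in fixed dimension.

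Several ingredients of our proof are classical. Symmetry arguments for random games and random linear programs go back to \citet{cover} and \citet{adler}, and the optimal strategies of large random games were described by \citet{berg}. Lemma~\ref{lem:gauss} is an elementary Gaussian form of the no-gaps principle of \citet{rv}. The steering argument in Proposition~\ref{prop:fragile} is in the spirit of \citet{bochi}.

\section{Explosion in the Smooth Regime}

We first specify the model and then state the results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Model and Assumptions}

\textit{Model.} For a fixed input $x\neq0$, we consider
\begin{equation}\label{eq:net}
h_0=Ax,\qquad h_{k+1}=h_k+\alpha_LV_{k+1}(W_{k+1}h_k)^+,\qquad F(x)=Bh_L .
\end{equation}
This is the model \texttt{res-3} of \citet{marion}. Our explosion results also hold for the \emph{simple model}, in which $W_k=I_d$.

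\medskip\noindent\textit{Assumptions.} Let $(X_t)_{t\in[0,1]}$ be a centered real Gaussian process with continuous paths and unit variance. Its law does not depend on $d$ or $L$.
\begin{itemize}
\item[$(A_1)$] One has $V_k=\mathscr V_{k/L}$ and $W_k=\mathscr W_{k/L}$, where the entries of $\sqrt d\,\mathscr V$ and $\sqrt d\,\mathscr W$ are independent copies of $X$. In the simple model, $\mathscr W=I_d$ instead.
\item[$(A_2)$] The matrices $A$ and $B$ have i.i.d.\ nondegenerate centered Gaussian entries. They are independent of each other and of $(\mathscr V,\mathscr W)$.
\end{itemize}
A squared exponential covariance gives the smooth initialization of \citet{marion}. A process that is constant in $t$ gives a weight-tied network. Any other constant variance can be absorbed into $\alpha_L$.

\medskip\noindent\textit{Notation.} On $\R^d$ we use the normalized inner product $\langle a,b\rangle=\frac1d\sum_ia_ib_i$ and its norm $\|\cdot\|$. Matrices carry the operator norm. Inequalities between vectors, absolute values, and the decomposition $a=a^+-a^-$ are coordinatewise. The letters $c$ and $C$ denote positive universal constants, whose values may change.

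\subsection{Bounds on the Hidden States and on the Gradients}

An \emph{$\eps$-perturbation} of \eqref{eq:net} is any sequence satisfying
\[
\tilde h_{k+1}=\tilde h_k+\alpha_L\big(\tilde V_{k+1}(\tilde W_{k+1}\tilde h_k)^++e_k\big),
\]
where, for all $k$,
\[
\|\tilde V_k-V_k\|\leqslant\eps,\quad\|\tilde W_k-W_k\|\leqslant\eps,\quad\|e_k\|\leqslant\eps\|\tilde h_k\|,\quad\|\tilde h_0-h_0\|\leqslant\eps\|h_0\|.
\]
The perturbations need not be regular in $k$. They may depend on the input and on all the weights.

\begin{theorem}\label{thm:main}
There exist universal constants $\eps,c>0$, and constants $d_0,T_0$ depending only on the law of $X$, with the following property. Assume $(A_1)$, $(A_2)$, and $d\geqslant d_0$. Then, with probability at least $1-e^{-cd}$, for every $L$, every $\alpha_L\in[T_0/L,\eps]$, and every $\eps$-perturbation of \eqref{eq:net},
\[
c\,e^{c\alpha_Lk}\leqslant\frac{\|\tilde h_k\|}{\|\tilde h_0\|}\leqslant e^{10\alpha_Lk},\qquad0\leqslant k\leqslant L .
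\]
\end{theorem}

The event does not depend on $L$, so we may let the depth tend to infinity at fixed width. Let $p_k$ be the gradient of the loss with respect to $h_k$, as computed by backpropagation.

\begin{corollary}\label{cor:rate}
Let $\alpha_L=L^{-\beta}$ with $0<\beta<1$. On the event of Theorem~\ref{thm:main}, for all large $L$,
\[
\exp(cL^{1-\beta})\leqslant\frac{\|h_L-h_0\|}{\|h_0\|}\leqslant\exp(CL^{1-\beta}).
\]
If the output is scalar and $p_L\neq0$, then, almost surely on this event, $\|p_0-p_L\|/\|p_L\|$ obeys the same bounds for all large $L$.
\end{corollary}

Together with the results of \citet{marion} for $\beta\geqslant1$, this gives the three regimes of identity, neural ODE, and explosion for the hidden states of the smooth ReLU ResNet.

The probability bound is optimal up to the value of $c$. Indeed, for tied weights, one has $W_1h_0\leqslant0$ with probability $2^{-d}$, and then $h_k=h_0$ for all $k$. In particular, almost sure explosion is false.

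\begin{remark}
The terms $e_k$ cover leaky ReLU with a small slope. When $\|h_0\|$ is large enough, they also cover bounded biases and activations at bounded distance from ReLU, such as GELU, SiLU, and softplus. This follows by induction from $\|\tilde h_k\|\geqslant c\|\tilde h_0\|$. Leaky ReLU with a large slope and non-Gaussian weights remain open. Our constants come from an argument by contradiction and are not explicit, and we do not identify the exact growth rate.
\end{remark}

\subsection{Beyond Initialization}

Theorem~\ref{thm:main} applies to trained weights, whatever the algorithm, as long as they remain within distance $\eps$ of their initial values. Consider the squared loss, summed over a training set that contains $x$.

\begin{corollary}\label{cor:curv}
Let $\alpha_L=L^{-\beta}$ with $0<\beta<1$. On the event of Theorem~\ref{thm:main}, the following holds for all large $L$. At every parameter that defines an $\eps$-perturbation of \eqref{eq:net}, with any output matrix $B$, the Hessian of the loss with respect to $B$ has an eigenvalue larger than $\exp(cL^{1-\beta})$.
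\end{corollary}

A minimizer in this neighborhood can therefore be linearly stable for gradient descent only if the step size is at most $2\exp(-cL^{1-\beta})$. The next proposition shows that the robustness in Theorem~\ref{thm:main} needs both the regularity of the weights and the nonlinearity.

\begin{proposition}\label{prop:fragile}
\leavevmode
\begin{itemize}
\item[$(i)$] Let all the entries of all $V_k,W_k$ be i.i.d.\ $\mathcal N(0,1/d)$, and let $\alpha_L\leqslant c$. If $V_k$ is replaced by $V_k-\alpha_LW_k^\top$, then $\Esp\|h_k\|^2\leqslant\|h_0\|^2$ for every $k$ and every fixed $h_0$.
\item[$(ii)$] Let $V$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, and let $\eps>0$. With probability tending to one as $d\to\infty$, for every $H_0$ there are matrices $(E_t)_{t\geqslant0}$ with $\|E_t\|\leqslant\eps$ such that the solution of $\dot H_t=(V+E_t)H_t$ tends to zero.
\end{itemize}
\end{proposition}

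In $(i)$, the size of the change tends to zero for every $\beta>0$, including the explosive range $\beta<1/2$.

\section{Explosion in the Continuous-time Setting}\label{sec:ode}

Theorem~\ref{thm:main} is deduced from two propositions on the frozen equation
\begin{equation}\label{eq:ode}
\dot H_t=V(WH_t)^+,\qquad t\geqslant0 .
\end{equation}
A \emph{Gaussian triple} $(V,W,g)$ consists of two matrices with i.i.d.\ $\mathcal N(0,1/d)$ entries and a standard Gaussian vector $g\in\R^d$, all independent. In the simple model, $W=I_d$. The vector $g$ stands for the initial condition.

\subsection{Growth Versus Stalling}

Set $M=WV$, $Y_t=WH_t$, and $Z_t=\int_0^tY_s^+ds$. Then
\begin{equation}\label{eq:Z}
H_t=H_0+VZ_t,\qquad Y_t=Y_0+MZ_t .
\end{equation}
Every coordinate of $Z_t$ is nondecreasing, and a square Gaussian matrix is bounded below on the positive orthant. Hence a trajectory that has grown enough keeps growing, unless its \emph{activity}
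\[
\act(H_t)=\frac{\|(WH_t)^+\|}{\|H_t\|}
\]
becomes small. The next definition forbids this.

\begin{definition}\label{def:good}
Let $0<\delta\leqslant1$. A triple $(V,W,g)$ is \emph{$\delta$-good} if it satisfies the following conditions.
\begin{itemize}
\item[$(G_1)$] $\|V\|\leqslant3$, $\|W\|\leqslant3$, and $1/2\leqslant\|g\|\leqslant2$.
\item[$(G_2)$] $\|bg+Vz\|\geqslant(|b|+\|z\|)/6$ for all $b\in\R$ and $z\geqslant0$.
\item[$(G_3)$] Let $\tau\geqslant0$, and let $H$ be a nonzero solution of \eqref{eq:ode} with $\act(H_t)\geqslant\delta$ on $[0,\tau)$. If $H_0=g$, or if $\|H_\tau\|\geqslant\delta^{-2}\|H_0\|$, then $\act(H_\tau)\geqslant4\delta$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:growth}
Let $(V,W,g)$ be $\delta$-good, let $K=48\delta^{-2}$, and let $H$ be a nonzero solution of \eqref{eq:ode}. Assume either that $t_1=0$ and $H_0=g$, or that $\act(H_t)\geqslant\delta$ on $[0,t_1]$ and $\|H_{t_1}\|\geqslant K\|H_0\|$. Then, for all $t\geqslant t_1$,
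\[
\act(H_t)\geqslant4\delta\qquad\text{and}\qquad\|H_t\|\geqslant\tfrac1{100}\,e^{\lambda(t-t_1)}\|H_{t_1}\|,
\]
where $\lambda>0$ depends only on $\delta$.
\end{proposition}

After a bounded time, the conclusion reproduces the hypothesis with room to spare. This is why the growth tolerates discretization, slow variation of the weights, and adversarial errors.

\subsection{Two Random Games}

The main work lies in the following statement.

\begin{proposition}\label{prop:good}
There is a universal $\delta>0$ such that, for all large $d$, a Gaussian triple is $\delta$-good with probability at least $cd^{-3/2}$.
\end{proposition}

Let us outline the proof. If a trajectory stalls at time $\tau$, then $z=Z_\tau$ nearly solves $z\geqslant0$, $Mz\leqslant0$. The matrix game $M$ has value close to zero, so this system is on the verge of infeasibility. Its solution is essentially unique, and equals the optimal strategy $z^*$ of one player. Let $S$ be the support of $z^*$, and let $U$ be the support of the optimal strategy of the other player.

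Now consider the remaining displacement $\zeta_t=Z_\tau-Z_t\geqslant0$ during the final approach. Coordinates outside $S$ cannot move, since they end at zero. Coordinates outside $U$ cannot move, since their preactivations are strictly negative. The neurons in $U\setminus S$ end exactly at their threshold and must stay inactive. Therefore
\[
\zeta_t\text{ is supported on }S\cap U\qquad\text{and}\qquad M\zeta_t\geqslant0\text{ on }U\setminus S .
\]
Both sets have about $d/4$ elements, so this is a second game on the verge of infeasibility. It confines $\zeta_t$ to a set of negligible entropy, determined by the rows of $M$ in $U\setminus S$. The velocity of $\zeta_t$, however, is prescribed by the rows in $S\cap U$. These rows can be permuted without changing that set, and so the velocity cannot keep $\zeta_t$ inside it.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

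Take $\delta$ from Proposition~\ref{prop:good} and $K,\lambda$ from Proposition~\ref{prop:growth}. Choose $T$ with $e^{\lambda T}\geqslant400K$. The constant $\eps$ will be small in terms of these universal constants. By homogeneity, we may assume that $h_0$ is a standard Gaussian vector. Write $\alpha=\alpha_L$.

\medskip\noindent\textit{The event.} The standard Gaussian measure $\mu$ satisfies
\[
\mu(\mathcal A)\,\mu\{\operatorname{dist}(\cdot,\mathcal A)\geqslant s\}\leqslant e^{-s^2/4}
\]
for the Euclidean distance \citep{ledoux}. Apply this to $(\sqrt dV,\sqrt dW,g)$, omitting $W$ in the simple model, with $\mathcal A$ the set of $\delta$-good triples and $s=\eps\sqrt d$. By Proposition~\ref{prop:good}, outside an event of probability $Cd^{3/2}e^{-\eps^2d/4}$, a Gaussian triple is within $\eps$ of a $\delta$-good triple in each of its three components.

Let $\omega_N=\sup_{|t-s|\leqslant1/N}|X_t-X_s|$. Since $X$ is a continuous Gaussian process, $\Esp\omega_N\to0$. By Gaussian concentration, there is an $N$, independent of $d$, such that $\Prob(\omega_N>\eps\sqrt d/2)\leqslant(81e)^{-d}$. For Euclidean unit vectors $u$ and $v$, the process $\sqrt d\,u^\top\mathscr Vv$ has the law of $X$. A union bound over two $1/4$-nets of the sphere, each of size at most $9^d$, gives
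\[
\sup_{|t-s|\leqslant1/N}\|\mathscr V_t-\mathscr V_s\|\leqslant\eps
\]
with probability at least $1-e^{-d}$. The same holds for $\mathscr W$.

We work on the event where these two bounds hold and where each triple $(\mathscr V_{j/N},\mathscr W_{j/N},h_0)$, $0\leqslant j\leqslant N$, is within $\eps$ of a $\delta$-good triple. Its probability is at least $1-e^{-cd}$ for $d\geqslant d_0$.

\medskip\noindent\textit{Comparison with the frozen equation.} Set $m=\lceil T/\alpha\rceil$ and $T_0=2N(T+1)$, so that $2m/L\leqslant1/N$. The perturbed weights of any $2m$ consecutive layers are then within $3\eps$ of the matrices of one $\delta$-good triple $(V,W,g)$. In particular, for small $\eps$,
\begin{equation}\label{eq:step}
\|\tilde h_{k+1}-\tilde h_k\|\leqslant10\alpha\|\tilde h_k\|,
\end{equation}
which gives the upper bound.

On these layers, $\tilde h$ is an Euler scheme for the $9$-Lipschitz field in \eqref{eq:ode}, with step $\alpha\leqslant\eps$ and with an error of at most $C\alpha\eps\|\tilde h_k\|$ per step. Let $k$ be the starting index, and let $H$ solve \eqref{eq:ode} with $\|H_0-\tilde h_k\|\leqslant C\eps\|H_0\|$. Gr\"onwall's lemma and the bound $\|H_t\|\geqslant e^{-9t}\|H_0\|$ give
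\begin{equation}\label{eq:compare}
\|\tilde h_{k+i}-H_t\|\leqslant C_T\,\eps\|H_t\|\qquad\text{for }0\leqslant i\leqslant2m,\ |t-\alpha i|\leqslant\alpha,
\end{equation}
where $C_T$ depends only on $T$.

\medskip\noindent\textit{Induction.} Say that window $j$ is expanding if $\|\tilde h_{(j+1)m}\|\geqslant2K\|\tilde h_{jm}\|$ and
\[
\|(\tilde W_{k+1}\tilde h_k)^+\|\geqslant2\delta\|\tilde h_k\|\qquad\text{for }jm\leqslant k<(j+1)m .
\]
For window $0$, use \eqref{eq:compare} with $H_0=g$. By Proposition~\ref{prop:growth}, $H$ has activity at least $4\delta$ and grows by a factor at least $4K$ on $[0,\alpha m]$. So window $0$ is expanding if $\eps$ is small.

Suppose that window $j$ is expanding and that $(j+2)m\leqslant L$. Use \eqref{eq:compare} with $H_0=\tilde h_{jm}$. For small $\eps$, the solution $H$ has activity at least $\delta$ and grows by a factor at least $K$ on $[0,\alpha m]$. By Proposition~\ref{prop:growth}, it has activity at least $4\delta$ and grows by a factor at least $4K$ on $[\alpha m,2\alpha m]$. By \eqref{eq:compare} again, window $j+1$ is expanding.

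Thus $\|\tilde h_{jm}\|\geqslant(2K)^j\|\tilde h_0\|$ whenever $jm\leqslant L$. Since $\alpha m\leqslant T+1$, inequality \eqref{eq:step} handles the intermediate indices. \qed

\subsection{Proof of Corollaries~\ref{cor:rate} and~\ref{cor:curv}}

For large $L$ we have $L^{-\beta}\in[T_0/L,\eps]$, and the bounds on the hidden states follow.

Let $D_k$ be the diagonal matrix of the indicators of $W_kh_{k-1}>0$, and let
\[
J=(I_d+\alpha_LV_LD_LW_L)\cdots(I_d+\alpha_LV_1D_1W_1).
\]
Then $h_L=Jh_0$ and $p_0=J^\top p_L$. On the event constructed above, $\|J\|\leqslant e^{10\alpha_LL}$, which gives the upper bound on the gradients. Moreover, $\langle p_0,h_0\rangle=\langle p_L,h_L\rangle$. For a scalar output, $p_L$ is a multiple of $B^\top$, so
\[
\frac{\|p_0\|}{\|p_L\|}\geqslant\big|\cos\angle(B^\top,h_L)\big|\,\frac{\|h_L\|}{\|h_0\|}.
\]
The vector $B^\top$ is isotropic and independent of $h_L$. By the Borel--Cantelli lemma, almost surely on our event, the absolute cosine exceeds $L^{-2}$ for all large $L$. This proves Corollary~\ref{cor:rate}.

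The Hessian of the squared loss with respect to one row of $B$ dominates $\tilde h_L\tilde h_L^\top$. This proves Corollary~\ref{cor:curv}. \qed

\subsection{Proof of Proposition~\ref{prop:fragile}}

$(i)$ Fix $h$, and let $a=(Wh)^+$. Then $\Esp\|Va\|^2=\Esp\langle h,W^\top a\rangle=\|h\|^2/2$, and the terms linear in $V$ have zero mean. Hence, for small $\alpha$,
\[
\Esp\|h+\alpha Va-\alpha^2W^\top a\|^2\leqslant(1-\alpha^2/2+C\alpha^4)\|h\|^2\leqslant\|h\|^2 .
\]

$(ii)$ The empirical spectral measure of $V$ tends to the uniform law on the unit disk, and its spectral radius tends to one \citep{bc}. So, with probability tending to one, the distinct real parts $\lambda_1>\dots>\lambda_p$ of its eigenvalues have gaps smaller than $\eps$, and $\lambda_p<0$. Let $F_j$ be the invariant subspace associated with real parts at most $\lambda_j$. It suffices to steer any nonzero $H\in F_j$ into $F_{j+1}$.

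If $\|\Delta\|/\|H\|$ is small enough, the path $e^{tV}(H+t\Delta)$, $0\leqslant t\leqslant1$, is produced by rank-one matrices $E_t$ of norm at most $\eps$. Call this a small move. Let $\Pi$ be the orthogonal projection onto $F_{j+1}^\perp$. The matrix $V-\eps\Pi$ preserves $F_j$ and agrees with $V$ on $F_{j+1}$. Its eigenvalues on $F_j/F_{j+1}$ have real part $\lambda_j-\eps<\lambda_{j+1}$. Under its flow, the angle to $F_{j+1}$ therefore tends to zero from every starting point outside a proper subspace of $F_j$. Leave this subspace by a small move, follow the flow, and enter $F_{j+1}$ by a second small move. \qed

\subsection{Proof of Proposition~\ref{prop:growth}}

Since $\dot Y=MY^+$ and $\|M\|\leqslant9$, Gr\"onwall's lemma gives $\|Y_{t+s}-Y_t\|\leqslant(e^{9s}-1)\|Y_t^+\|$. With $\ell=1/50$, it follows that
\begin{equation}\label{eq:speed}
\|Z_{t+\ell}-Z_t\|\geqslant\tfrac\ell2\|Y_t^+\|.
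\end{equation}
This inequality uses only $(G_1)$.

The function $m_t=(\|H_0\|^2+\|Z_t\|^2)^{1/2}$ is nondecreasing. In the second case of the proposition, $\|Z_{t_1}\|\geqslant(K-1)\|H_0\|/3\geqslant13\|H_0\|$. In both cases, \eqref{eq:Z}, $(G_1)$, and $(G_2)$ give
\[
m_t/12\leqslant\|H_t\|\leqslant4m_t,\qquad t\geqslant t_1 .
\]
Thus $\|H_t\|\geqslant\|H_{t_1}\|/48$, which is at least $\delta^{-2}\|H_0\|$ in the second case. By $(G_3)$, there is no first time $\tau\geqslant t_1$ with $\act(H_\tau)\leqslant2\delta$. By $(G_3)$ again, $\act(H_t)\geqslant4\delta$ for all $t\geqslant t_1$.

Finally, $Z_t$ and $Z_{t+\ell}-Z_t$ are nonnegative vectors. So \eqref{eq:speed} yields
\[
m_{t+\ell}^2\geqslant m_t^2+\|Z_{t+\ell}-Z_t\|^2\geqslant\big(1+(\ell\delta/6)^2\big)m_t^2 ,
\]
and the result follows by iteration. \qed

\subsection{Proof of Proposition~\ref{prop:good}}

Write $y^0=Wg$ and $\one=(1,\dots,1)$. For $a\in\R^d$ and a set of indices $I$, let $a_I$ be the vector that equals $a$ on $I$ and zero elsewhere. We also set
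\[
[a]=\frac1d\sum_{i=1}^d\min(|a_i|,1)\leqslant\|a\|.
\]
This quantity is small when most coordinates of $a$ are small. We use Lemmas~\ref{lem:gauss} and~\ref{lem:pinned} of Appendix~\ref{app:gauss} throughout.

We construct an event $E$ with $\Prob(E)\geqslant cd^{-3/2}$ such that, for every sequence $\delta=\delta_d\to0$ with $\delta_d\geqslant d^{-1/6}$,
\begin{equation}\label{eq:goal}
\liminf_{d\to\infty}\Prob\big((V,W,g)\text{ is $\delta_d$-good}\mid E\big)\geqslant\tfrac12 .
\end{equation}
This suffices. Indeed, suppose that no fixed $\delta$ gives conditional probability at least $1/4$ for all large $d$. Then there are increasing $d_j\geqslant j^6$ at which $\delta=1/j$ gives probability less than $1/4$, which contradicts \eqref{eq:goal}.

Fix such a sequence $\delta$. Below, ``with high probability'' means with conditional probability given $E$ tending to one. Each $o(1)$ is bounded by a deterministic null sequence, which does not depend on the realization or on the trajectory considered. The event of Lemma~\ref{lem:gauss} fails with exponentially small probability, so it holds with high probability.

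\subsubsection*{The conditioning event}

Let $q,q'$ be independent standard Gaussian vectors, independent of $(V,W,g)$. Let $n=\lfloor d/4\rfloor$, and consider sets $S,U\subset\{1,\dots,d\}$ with
\[
|S\cap U|=|S\setminus U|=|U\setminus S|=n .
\]
The submatrix $M_{U,S}$ is almost surely invertible. Hence there are unique vectors $\bar z$ supported on $S$ and $\bar u$ supported on $U$ such that
\[
\bar y=M\bar z-q\ \text{ vanishes on }U,\qquad\bar v=M^\top\bar u-q'\ \text{ vanishes on }S .
\]
Define
\[
E_{S,U}=\{\bar z>0\text{ on }S,\ \ \bar u>0\text{ on }U,\ \ \bar y<0\text{ on }U^c,\ \ \bar v>0\text{ on }S^c\},
\]
and let $E$ be the union of these events. They are the optimality conditions of a linear program.

The events $E_{S,U}$ are disjoint. Indeed, if two of them hold, then
\[
\langle\bar u_1-\bar u_2,\bar y_1-\bar y_2\rangle=\langle\bar v_1-\bar v_2,\bar z_1-\bar z_2\rangle .
\]
The left side equals $\langle\bar u_1,|\bar y_2|\rangle+\langle\bar u_2,|\bar y_1|\rangle$, and the right side equals $-\langle\bar v_1,\bar z_2\rangle-\langle\bar v_2,\bar z_1\rangle$. All four products must vanish, so $U_1=U_2$ and $S_1=S_2$.

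Let $O_1$ be an orthogonal matrix preserving $\R^U$, and let $O_2$ be one preserving $\R^S$. The map
\[
(M,y^0,q,q')\mapsto(O_1MO_2^\top,O_1y^0,O_1q,O_2q')
\]
preserves the law, and it sends $(\bar z,\bar v,\bar u,\bar y)$ to $(O_2\bar z,O_2\bar v,O_1\bar u,O_1\bar y)$. The directions of these four vectors are therefore independent, uniform in their coordinate subspaces, and independent of their norms. It follows that $\Prob(E_{S,U})=4^{-d}$. By Stirling's formula, $\Prob(E)\geqslant cd^{-3/2}$.

The law given $E_{S,U}$ inherits two invariances.
\begin{itemize}
\item[$(I_1)$] It is invariant under permutations of the rows in $U$, and under permutations of the columns in $S$.
\item[$(I_2)$] Given also $(\bar z,\bar v,\bar u,\bar y)$, it is invariant under the pairs $(O_1,O_2)$ that fix these vectors.
\end{itemize}
We use them conditionally on $E_{S,U}$, with bounds that do not depend on $(S,U)$.

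Set $z^*=\bar z/\|\bar z\|$, $y^*=\bar y/\|\bar z\|$, $u^*=\bar u/\|\bar u\|$, and $v^*=\bar v/\|\bar u\|$. With high probability,
\begin{equation}\label{eq:kkt}
\|Mz^*-y^*\|+\|M^\top u^*-v^*\|+|\langle u^*,y^0\rangle|\leqslant d^{-1/3}\leqslant\delta^2 .
\end{equation}
To see this, note that $M_{U,S}$ is a $2n\times2n$ matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries in the simple model. In the other model, it is such a matrix times a matrix of norm at most $\|V\|$. Its least singular value is thus $O_\Prob(1/d)$ \citep{edelman}. It follows that $\|\bar z\|^{-1}$ and $\|\bar u\|^{-1}$ are $O_\Prob(d^{-1/2})$, and conditioning on $E_{S,U}$ does not change the laws of these norms. Finally, $\langle u^*,y^0\rangle=\langle W^\top u^*,g\rangle=O_\Prob(d^{-1/2})$, because $g$ is independent of $(V,W,q,q')$.

By \eqref{eq:kkt} and Lemma~\ref{lem:gauss}, the norms of $y^*$ and $v^*$ lie in $[c,10]$. Up to sign and normalization, the nonzero coordinates of each $w\in\{z^*,y^*,u^*,v^*\}$ are i.i.d.\ half-normal. So, with high probability,
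\begin{equation}\label{eq:deloc}
\frac1d\sum_iw_i^4\leqslant C,\qquad\frac1d\,\#\{i:0<|w_i|\leqslant\theta\}\leqslant C\theta+o(1)\quad\text{for all }\theta>0 .
\end{equation}
The first bound and H\"older's inequality give
\begin{equation}\label{eq:ui}
\|a\|\leqslant C\text{ and }[a]=o(1)\quad\Longrightarrow\quad\langle|w|,|a|\rangle=o(1).
\end{equation}
The second bound gives
\begin{equation}\label{eq:pos}
\langle|w|,|a|\rangle=o(1)\quad\Longrightarrow\quad[a_{\operatorname{supp}w}]=o(1).
\end{equation}

\subsubsection*{The first game}

\begin{lemma}\label{lem:first}
With high probability, every $(b,z)$ such that $z\geqslant0$, $|b|+\|z\|\leqslant12$, and $\|(by^0+Mz)^+\|\leqslant7\delta$ satisfies $|b|+\|z-\gamma z^*\|=o(1)$ for some $\gamma\in\R$.
\end{lemma}

\begin{proof}
Let $y=by^0+Mz$. By \eqref{eq:kkt}, $\langle u^*,y\rangle=\langle v^*,z\rangle+o(1)$. Hence $\langle u^*,y^-\rangle+\langle v^*,z\rangle=o(1)$, and both terms are nonnegative. By \eqref{eq:pos},
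\begin{equation}\label{eq:pin0}
[z_{S^c}]+[y_U]=o(1).
\end{equation}
By Lemma~\ref{lem:pinned}$(ii)$, the pair $(b,z)$ is within $o(1)$ of a net of size $e^{o(d)}$ that depends only on the rows of $(y^0,M)$ in $U$.

For a point $(b',z')$ of this net, write
\[
(b'y^0+Mz')_{U^c}=\gamma y^*+w,\qquad w\perp y^* .
\]
Both terms have bounded norm on the rotation-invariant event $\{\|M\|\leqslant9,\|y^0\|\leqslant6\}$. Apply to the rows in $U^c$ an independent uniform orthogonal transformation fixing $y^*$. By $(I_2)$, the law is unchanged. The net, $\gamma$, and $\|w\|$ stay fixed, and $w$ becomes uniform on a sphere. The map $w\mapsto[(\gamma y^*+w)^+]$ is $1$-Lipschitz. By concentration on the sphere \citep{ledoux}, it deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$. With high probability, the deviation is therefore $o(1)$ at all points of the net.

The vector $w$ can be coupled with $\rho\,\xi_{U^c}$ up to an expected error $O(d^{-1/2})$, where $\xi$ is standard Gaussian and $\rho=\|w\|\sqrt{d/|U^c|}$. At least $d/4$ indices $i\in U^c$ satisfy $|\gamma y_i^*|\leqslant C$. So the mean is at least
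\[
\tfrac14\,\Esp\min\big((\rho\xi_1-C)^+,1\big)-o(1).
\]
The expectation is a positive increasing function of $\rho>0$. At the net point closest to $(b,z)$, we have $[(\gamma y^*+w)^+]=o(1)$, and hence $\|w\|=o(1)$.

Combining this with \eqref{eq:kkt} and \eqref{eq:pin0}, we get
\[
[(z-\gamma z^*)_{S^c}]+[by^0+M(z-\gamma z^*)]=o(1).
\]
Lemma~\ref{lem:pinned}$(i)$, with $I=S$ and $J=\{1,\dots,d\}$, concludes the proof.
\end{proof}

\subsubsection*{The second game}

Set $Q=S\cap U$ and $R=U\setminus S$.

\begin{lemma}\label{lem:second}
With conditional probability at least $1/2-o(1)$ given $E$, there is a vector $u'\geqslant0$, supported on $R$ and determined by $M_{R,Q}$, such that $\|u'\|=1$ and $v'=M^\top u'$ satisfies
\[
v'\leqslant0\text{ on }Q,\qquad\frac1d\sum_{j\notin Q}(v'_j)^4\leqslant C .
\]
\end{lemma}

\begin{proof}
The map $(M,q,q')\mapsto(-M^\top,-q',-q)$ preserves the law and sends $E_{S,U}$ to $E_{U,S}$. The law of $M_{U,S}$ given $E_{S,U}$ does not depend on $(S,U)$, so it is invariant under negative transposition. By $(I_1)$, the same is true of its square submatrix $P=M_{R,Q}$.

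By the minimax theorem, there is a nonzero $u'\geqslant0$ with $P^\top u'\leqslant0$, or there is a nonzero $\zeta\geqslant0$ with $P\zeta\geqslant0$. The second alternative is the first one for $-P^\top$. So the first has probability at least $1/2$. When it holds, select a normalized $u'$ as a measurable function of $P$.

Now rotate the columns in $S^c$ uniformly while fixing $v^*$, and rotate those in $S\setminus U$ uniformly while fixing $z^*_{S\setminus U}$. This preserves the law, by $(I_2)$, and does not change $u'$. On each of these two blocks, $v'$ is thus a multiple of the fixed vector plus a uniformly oriented vector orthogonal to it, and both have norm at most $9$. The fixed vectors have norm at least $c$. The fourth moment bound then follows from \eqref{eq:deloc} for the first part, and from the law of large numbers for Gaussian coordinates for the second.
\end{proof}

\subsubsection*{No trajectory stalls}

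We work on the events of Lemmas~\ref{lem:first}, \ref{lem:second}, and~\ref{lem:gauss}, where $(G_1)$ and $(G_2)$ hold. Suppose that a solution $H$ violates $(G_3)$ at time $\tau$. We derive a contradiction outside one further event of vanishing probability, which proves \eqref{eq:goal}.

\medskip\noindent\textit{Step 1: the final approach.} Rescale $H$ so that $\|H_\tau\|=1$. Then $\|Y_\tau^+\|<4\delta$ and $H_0=bg+e$ with $\|e\|\leqslant\delta^2$. Here $e=0$ in the first case of $(G_3)$, and $b=0$ in the second. By $(G_2)$, $|b|+\|Z_\tau\|\leqslant12$. Lemma~\ref{lem:first} gives $|b|+\|Z_\tau-\gamma z^*\|=o(1)$.

In particular, $\|Z_\tau\|\geqslant1/3-o(1)$. Since $Z_\tau$ and $z^*$ are nonnegative, $1/4\leqslant\gamma\leqslant13$ for large $d$. So there is a deterministic sequence $r\to0$ such that
\begin{equation}\label{eq:end}
\|(Z_\tau)_{S^c}\|\leqslant r^2,\qquad\|Y_\tau-\gamma y^*\|\leqslant r^2 .
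\end{equation}
Let $\zeta_t=(Z_\tau-Z_t)/r$. This vector is nonnegative and nonincreasing in $t$. Choose $t_0\in[0,\tau]$ with $\|\zeta_{t_0}\|=1$. On $[t_0,\tau]$,
\begin{equation}\label{eq:zeta}
\|\zeta_t\|\leqslant1,\qquad\|(\zeta_t)_{S^c}\|\leqslant r,\qquad-\dot\zeta_t=(Y_\tau/r-M\zeta_t)^+ .
\end{equation}
Since $y^*\leqslant0$, we have $\|Y_\tau^+\|\leqslant r^2$, and hence $\|\dot\zeta_t\|\leqslant10$. It follows that $\tau-t_0\geqslant1/10=5\ell$. Moreover, $\|H_t\|\geqslant1-3r$ on $[t_0,\tau]$, so that $\|Y_t^+\|\geqslant\delta/2$ there.

\medskip\noindent\textit{Step 2: the support of $\zeta_t$.} The interval $[t_0,\tau]$ may be long, so we first bound the length of the path. By \eqref{eq:deloc}, the set $\{i:u_i^*\geqslant c\}$ has at least $d/4$ elements. Lemma~\ref{lem:pinned}$(i)$, with $I=\emptyset$ and this set as $J$, gives by homogeneity
\begin{equation}\label{eq:l1}
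c\|a\|\leqslant\langle\one,|a|\rangle+\langle u^*,|Ma|\rangle,\qquad a\in\R^d .
\end{equation}
Next, $Y_t=by^0+We+MZ_t$ and $\langle v^*,Z_t\rangle\geqslant0$. So \eqref{eq:kkt} gives $\langle u^*,Y_t\rangle\geqslant-C\delta^2$, that is,
\[
\langle u^*,|Y_t|\rangle\leqslant2\langle u^*,\dot Z_t\rangle+C\delta^2 .
\]
Apply \eqref{eq:l1} to $a=Z_{t+\ell}-Z_t$, for which $Ma=Y_{t+\ell}-Y_t$. With \eqref{eq:speed}, we obtain, for $t\in[t_0,\tau-\ell]$,
\[
c\|Y_t^+\|\leqslant\langle\one,Z_{t+\ell}-Z_t\rangle+2\langle u^*,\dot Z_t+\dot Z_{t+\ell}\rangle+C\delta^2 .
\]
The last term is absorbed by the left side, since $\|Y_t^+\|\geqslant\delta/2$. Integrate, and use $\|Z_\tau-Z_{t_0}\|=r$. On $[\tau-\ell,\tau]$, use $\|Y_t^+\|\leqslant10r$. This gives
\[
\int_{t_0}^\tau\|Y_t^+\|\,dt\leqslant Cr .
\]
Hence the vector $w=\int_{t_0}^\tau|\dot Y_t|\,dt$ has norm at most $Cr$.

If $i\notin U$ and $(\zeta_{t_0})_i>0$, then $(Y_t)_i>0$ for some $t\in[t_0,\tau]$. In that case,
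\[
\gamma|y_i^*|\leqslant w_i+|(Y_\tau-\gamma y^*)_i| .
\]
By \eqref{eq:deloc} and Markov's inequality, only $o(d)$ indices $i\notin U$ satisfy this. Together with \eqref{eq:zeta}, this shows that
\begin{equation}\label{eq:support}
[(\zeta_t)_{Q^c}]=o(1),\qquad t\in[t_0,\tau].
\end{equation}

\medskip\noindent\textit{Step 3: confinement.} Since $y^*$ vanishes on $U$, \eqref{eq:end} and \eqref{eq:zeta} give $\|(\dot\zeta_t+(M\zeta_t)^-)_U\|\leqslant r$. The map $t\mapsto(M\zeta_t)^-$ is $90$-Lipschitz. Thus, for $t\in[t_0,t_0+\ell]$ and $0<s\leqslant\ell$,
\begin{equation}\label{eq:velocity}
\Big\|\Big((M\zeta_t)^--\frac{\zeta_t-\zeta_{t+s}}s\Big)_U\Big\|\leqslant r+45s .
\end{equation}
Take $s=\sqrt r$ and restrict to $R\subset S^c$. By \eqref{eq:zeta},
\begin{equation}\label{eq:sign}
\|((M\zeta_t)^-)_R\|=o(1).
\end{equation}
The identity $\langle u',M\zeta_t\rangle=\langle v',\zeta_t\rangle$ can be written as
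\[
\langle u',(M\zeta_t)^+\rangle+\langle|v'_Q|,\zeta_t\rangle=\langle u',(M\zeta_t)^-\rangle+\langle v'_{Q^c},\zeta_t\rangle .
\]
The first term on the right is $o(1)$ by \eqref{eq:sign}. The second is $o(1)$ by \eqref{eq:support} and \eqref{eq:ui}, which applies to $v'_{Q^c}$ by Lemma~\ref{lem:second}. Let $\theta^2\to0$ be a deterministic bound for the right side, and set
\[
I=\{j\in Q:|v'_j|\leqslant\theta\},\qquad J=\{i\in R:u'_i>\theta\}.
\]
Both terms on the left are nonnegative. With \eqref{eq:support} and \eqref{eq:sign}, this gives
\begin{equation}\label{eq:pin1}
[(\zeta_t)_{I^c}]+[(M\zeta_t)_J]=o(1),\qquad t\in[t_0,t_0+\ell].
\end{equation}

On the other hand, $[u'_{J^c}]\leqslant\theta$, $[(M^\top u')_I]\leqslant\theta$, and $\|u'\|=1$. Lemma~\ref{lem:pinned}$(i)$ for $M^\top$ forces
\begin{equation}\label{eq:count}
|I|\leqslant|J|+o(d).
\end{equation}
So Lemma~\ref{lem:pinned}$(ii)$ applies. The vectors $\zeta_t$ in \eqref{eq:pin1} lie within some deterministic $\nu=o(1)$ of a set $\mathcal M$ of size $e^{o(d)}$. The sets $I$, $J$, and $\mathcal M$ depend only on the rows of $(y^0,M)$ in $R$.

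\medskip\noindent\textit{Step 4: the contradiction.} For $\zeta,\zeta'\in\mathcal M$, let $a=(M\zeta)^-$ and $a'=(\zeta-\zeta')/\sqrt\nu$. Apply an independent uniform permutation $\pi$ to the rows in $Q$. By $(I_1)$, the law is unchanged, and $\mathcal M$ stays fixed. The quantity $[(a-a')_Q]$ becomes
\[
\frac1d\sum_{i\in Q}\min(|a_{\pi(i)}-a'_i|,1).
\]
Its mean is $\frac1{|Q|}\sum_{i\in Q}[(a-a'_i\one)_Q]$. A transposition changes it by at most $2/d$. By Maurey's inequality for the symmetric group \citep{maurey}, it deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$. Since $a\geqslant0$, a union bound shows that, with high probability, for all $\zeta,\zeta'\in\mathcal M$,
\begin{equation}\label{eq:perm}
[(a-a')_Q]\geqslant\min_{\kappa\geqslant0}\,[(a-\kappa\one)_Q]-o(1).
\end{equation}

Take for $\zeta$ and $\zeta'$ the points of $\mathcal M$ closest to $\zeta_{t_0}$ and $\zeta_{t_0+\sqrt\nu}$. By \eqref{eq:velocity} with $s=\sqrt\nu$, the left side of \eqref{eq:perm} is $o(1)$. Hence there are $\kappa\geqslant0$ and a deterministic $\eta\to0$ such that
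\[
[((M\zeta_{t_0})^--\kappa\one)_Q]\leqslant\eta^2 .
\]
We claim that
\begin{equation}\label{eq:extra}
[(M\zeta_{t_0}+\kappa\one)_Q]=o(1).
\end{equation}
If $\kappa>\eta$, then $M\zeta_{t_0}$ is nonnegative at no more than $\eta d$ indices of $Q$, and the claim follows. If $\kappa\leqslant\eta$, then $[((M\zeta_{t_0})^-)_U]=o(1)$ by \eqref{eq:sign}, so that $\langle u^*,(M\zeta_{t_0})^-\rangle=o(1)$ by \eqref{eq:ui}. By \eqref{eq:kkt} and \eqref{eq:zeta}, we also have
\[
\langle u^*,M\zeta_{t_0}\rangle=\langle v^*,\zeta_{t_0}\rangle+o(1)=o(1).
\]
Thus $\langle u^*,|M\zeta_{t_0}|\rangle=o(1)$, and \eqref{eq:pos} gives the claim.

By \eqref{eq:pin1} and \eqref{eq:extra},
\[
[(\zeta_{t_0})_{I^c}]+[(M\zeta_{t_0}+\kappa\one_Q)_{J\cup Q}]=o(1).
\]
The sets $J$ and $Q$ are disjoint, so \eqref{eq:count} gives $|J\cup Q|\geqslant|I|+d/5$ for large $d$. Lemma~\ref{lem:pinned}$(i)$ now yields $\|\zeta_{t_0}\|=o(1)$. This contradicts $\|\zeta_{t_0}\|=1$. \qed

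\section{Submatrices of Gaussian Matrices}\label{app:gauss}

We keep the notation $M=WV$, $y^0=Wg$, $a_I$, and $[a]$. The results of this appendix say that a nonzero point $(z,Mz)$ of $\R^{2d}$ cannot have many more than $d$ small coordinates.

\begin{lemma}\label{lem:gauss}
There is a universal constant $C_0$ such that, for large $d$, the following holds with probability at least $1-e^{-cd}$. A Gaussian triple satisfies $(G_1)$ and $(G_2)$. Moreover, for all $\vartheta\geqslant4/d$, all index sets $I,J,J'$ with $|J|\geqslant|I|+\vartheta d$, all $b,\kappa\in\R$, and all $z$ supported on $I$,
\[
\|(by^0+Mz+\kappa\one_{J'})_J\|\geqslant e^{-C_0/\vartheta}(|b|+\|z\|).
\]
The same inequality holds for $M^\top$, with $b=\kappa=0$.
\end{lemma}

\begin{proof}
Property $(G_1)$ is standard. Let $G$ be a standard Gaussian matrix with $d$ rows, and let $\mathcal K$ be a subset of the Euclidean unit sphere with Gaussian width $w$. The inequality of \citet{gordon} states that $\inf_{v\in\mathcal K}|Gv|_2\geqslant\sqrt{d-1}-w-s$ with probability at least $1-e^{-s^2/2}$, where $|\cdot|_2$ is the Euclidean norm. Apply it to $G=(g,\sqrt dV)$ and to the unit vectors of $\R\times\R_+^d$, for which $w\leqslant\sqrt{1+d/2}$. Since $1-1/\sqrt2>\sqrt2/6$, this gives $(G_2)$.

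Now let $G$ be a $p\times k$ matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries, where $k\leqslant p\leqslant d$, and let $0<\theta<1$. For a Euclidean unit vector $v$, bounding the density of $Gv$ gives $\Prob(|Gv|_2\leqslant6\theta)\leqslant(6\theta)^pe^{d/2}$. A union bound over a $\theta$-net of size $(3/\theta)^k$ yields
\begin{equation}\label{eq:smin}
\Prob\big(s_{\min}(G)\leqslant\theta,\ \|G\|\leqslant5\big)\leqslant C^d\theta^{p-k}.
\end{equation}

Fix $I,J,J'$. It suffices to treat $\vartheta=(|J|-|I|)/d$. Let $\bar V$ consist of $g/\sqrt d$ and the columns of $V$ in $I$. Let the rows of $P$ be a Euclidean orthonormal basis of the vectors supported on $J$ and orthogonal to $\one_{J'}$. We need a lower bound on $s_{\min}(PW\bar V)$.

In the simple model, $P\bar V$ is a Gaussian matrix. In the other model, let the columns of $O$ be an orthonormal basis of the range of $\bar V$. Then $s_{\min}(PW\bar V)\geqslant s_{\min}(PWO)\,s_{\min}(\bar V)$, and $PWO$ is Gaussian given $\bar V$. Each of these Gaussian matrices has $p-k\geqslant\vartheta d-2\geqslant\vartheta d/2$, and has norm at most $5$ under $(G_1)$. For $\theta=e^{-C_1/\vartheta}$ with $C_1$ large, the right side of \eqref{eq:smin} is at most $100^{-d}$. We conclude by a union bound over the at most $8^d$ choices of $(I,J,J')$. Finally, $M^\top$ has the same law as $M$.
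\end{proof}

\begin{lemma}\label{lem:pinned}
The following statements hold on the event of Lemma~\ref{lem:gauss}.
\begin{itemize}
\item[$(i)$] Let $|J|\geqslant|I|+\vartheta d$, $\vartheta\geqslant8/d$, and $\eta\leqslant\vartheta^2/16$. If $[z_{I^c}]\leqslant\eta$ and $[(by^0+Mz+\kappa\one_{J'})_J]\leqslant\eta$, then
\[
|b|+\|z\|\leqslant11e^{2C_0/\vartheta}\sqrt\eta .
\]
The same holds for $M^\top$, with $b=\kappa=0$.
\item[$(ii)$] Let $\eta=\eta_d\to0$ and $|I|-\eta d\leqslant|J|\leqslant d/2$. Then the set
\[
\mathcal Z=\big\{(b,z):|b|+\|z\|\leqslant12,\ [z_{I^c}]\leqslant\eta,\ [(by^0+Mz)_J]\leqslant\eta\big\}
\]
has an $o(1)$-net of size $e^{o(d)}$, with rates depending only on $(\eta_d)$. The net can be chosen as a function of $I$, $J$, and the rows of $(y^0,M)$ in $J$.
\end{itemize}
\end{lemma}

\begin{proof}
In both statements, let $y=by^0+Mz+\kappa\one_{J'}$, with $\kappa=0$ in $(ii)$. Obtain $I_1$ from $I$ by adding the indices where $|z_i|>\sqrt\eta$. Obtain $J_1$ from $J$ by removing those where $|y_i|>\sqrt\eta$. Each change involves at most $\sqrt\eta\,d$ indices, and
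\begin{equation}\label{eq:trim}
\|z-z_{I_1}\|\leqslant\sqrt\eta,\qquad\|(by^0+Mz_{I_1}+\kappa\one_{J'})_{J_1}\|\leqslant10\sqrt\eta .
\end{equation}
In $(i)$, we have $|J_1|\geqslant|I_1|+\vartheta d/2$, and Lemma~\ref{lem:gauss} gives the result.

In $(ii)$, there are $e^{o(d)}$ possible pairs $(I_1,J_1)$. Fix one, and define the linear map $\Lambda(b,z)=(by^0+Mz)_{J_1}$ on $\R\times\R^{I_1}$. Let $\vartheta\to0$ so slowly that $\vartheta\geqslant3\sqrt\eta+4/d$ and $e^{C_0/\vartheta}\sqrt\eta\to0$. After adding $k=\lceil2\vartheta d\rceil$ rows to $J_1$, Lemma~\ref{lem:gauss} applies. So $\Lambda$ is bounded below by $e^{-C_0/\vartheta}$ on the kernel of the added rows, which has codimension at most $k$.

Hence $\Lambda^*\Lambda$ has at most $k$ eigenvalues below $e^{-2C_0/\vartheta}$. By \eqref{eq:trim}, $(b,z)$ is within $o(1)$ of the span of the corresponding eigenvectors. A ball of bounded radius in this span has a $\vartheta$-net of size $(C/\vartheta)^k=e^{o(d)}$. Taking the union over $(I_1,J_1)$ bounds the covering number of $\mathcal Z$. The last assertion holds because $\mathcal Z$ itself depends only on $I$, $J$, and the rows in $J$.
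\end{proof}

\end{document}
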